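# A Randomized Homogeneous Algorithm for Scaled Lipschitz Monotone Complementarity Problems with $O(n^{2.436})$ Operations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen and Ye showed that a monotone complementarity problem with a scaled Lipschitz mapping can be solved, or shown to be strongly infeasible, by a homogeneous method that takes $O(\sqrt n\log(1/\epsilon))$ Newton iterations. With the current fast matrix multiplication, this costs $O(n^{2.872}\log(1/\epsilon))$ arithmetic operations. We give a randomized algorithm for the same class of mappings. For a fixed and known scaled Lipschitz constant, and in exact real arithmetic, its expected cost is $O(n^{2.436}\log(1/\epsilon))$ operations, $O(n^{0.436}\log(1/\epsilon))$ evaluations of the Jacobian and $O(n^{0.693}\log(1/\epsilon))$ evaluations of the mapping. The output is always correct. No feasible starting point is needed, and the Jacobian need not be symmetric, sparse or separable.

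**Key words:** Monotone complementarity problem, homogeneous model, scaled Lipschitz condition, inverse maintenance, randomized algorithm.

## 1 Introduction

Let $f:R^n_+\to R^n$ be continuous and monotone, and continuously differentiable on the open orthant $R^n_{++}$. The monotone complementarity problem is

$$(MCP)\qquad \text{find } (u,v)\ge 0 \text{ with } v=f(u),\quad u^Tv=0 .$$

It is *strongly infeasible* if $\zeta:=\inf\{\|v-f(u)\|: u,v>0\}$ is positive. We write $e$ for the vector of ones, and $U,X,Y$ for the diagonal matrices of $u,x,y$. Unmarked norms are Euclidean or spectral.

We assume throughout that $f$ is *scaled Lipschitz*: there are $\alpha\in(0,1)$ and a known $\upsilon\ge1$ such that

$$\|U(f(u+d)-f(u)-\nabla f(u)d)\|_1\le \upsilon\, d^T\nabla f(u)d \qquad (u>0,\ \|U^{-1}d\|_\infty\le\alpha). \tag{1}$$

This condition goes back to Monteiro and Adler [14], Zhu [20], and Potra and Ye [16]. Andersen and Ye [1] require it for every $\alpha<1$, with $\upsilon$ depending on $\alpha$. Dividing $f$ by a positive number affects neither (1) nor the solutions $u$, so we also normalize $\|f(e)\|_\infty\le1$.

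The algorithm of [1] embeds (MCP) in a homogeneous model and follows its central path. For fixed $\upsilon$ it needs $O(\sqrt n\log(1/\epsilon))$ iterations, each with a new Jacobian and a new dense linear system. The total work is $n^{\omega+1/2+o(1)}\log(1/\epsilon)$, where $\omega$ is the exponent of matrix multiplication. We know of no smaller published bound for the whole class (1).

This paper lowers that bound. We count real arithmetic operations, including square roots, comparisons and random draws. Evaluations of $f$ and $\nabla f$ are counted separately. For fixed $\upsilon$, the algorithm has the following properties (Theorem 9 and Corollary 10).

- It reduces infeasibility and complementarity by a factor $\epsilon$ in $O(n^{2.436}\log(1/\epsilon))$ expected operations. This is less than the cost of multiplying a dense matrix by one vector in each iteration of [1].
- It takes $O(n^{0.436}\log(1/\epsilon))$ steps along the path, and the expected number of Jacobians obeys the same bound.
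- It starts at $e$ and assumes nothing about feasibility or solvability. Its iterates yield approximate solutions if (MCP) is solvable. Their limit points are certificates if (MCP) is strongly infeasible.

The price is randomization and a larger number of function values, $O(n^{0.693}\log(1/\epsilon))$ in expectation.

The main observation is that the local condition (1) implies a global $\ell_1$ bound on the error of linearization. Hence a long step along the path is a Newton step plus a correction whose right-hand side is small in $\ell_1$. We search for this correction by a first-order method that reads only a few rows and columns of an approximate inverse. The error of that inverse is absorbed by a second variable, confined to a small Euclidean ball.

Savings of this kind are known when the Newton matrix varies only through a diagonal or block-diagonal scaling. For linear programming they were obtained by Karmarkar [10], Vaidya [17], and Cohen, Lee and Song [4], and for block-separable convex problems by Lee, Song and Zhang [12]. Jiang, Kyng and Zöcklein [9] recently solved linear programs in time $n^{\omega+o(1)}\log(1/\epsilon)$. The idea of searching for a long step in an $\ell_1$ ball, with one fixed inverse, is taken from their work. For these special classes, the cited bounds of [4, 9, 12] are better than ours.

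For general nonlinear problems, cutting-plane methods [8, 15] need about $n^3$ operations. So does Vladu's interior-point method [19] for strongly self-concordant barriers with parameter of order $n$. Frobenius bounds on the motion of a Hessian appear in [11], and low-rank updates based on such bounds appear in [7]. We also use secant updates [2], randomized range finding [5], $\ell_2$ sampling [3] and online gradient descent [21].

## 2 A global inequality for the homogeneous model

We first remove the restriction on $d$ in (1).

**Lemma 1.** *For all $u,v>0$,*

$$\|U(f(v)-f(u)-\nabla f(u)(v-u))\|_1\le 2\upsilon\,(v-u)^T(f(v)-f(u)).$$

**Proof:** Put $\Delta=v-u$, $u^i=u+i\Delta/m$ and $f^i=f(u^i)$. For large $m$ we may apply (1) at $u^i$ with $d=\pm\Delta/m$. Adding the two remainders gives

$$\|U^i(f^{i+1}-2f^i+f^{i-1})\|_1\le 2\upsilon m^{-2}\Delta^T\nabla f(u^i)\Delta .$$

We also have

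$$f^m-f^0-m(f^1-f^0)=\sum_{i=1}^{m-1}(m-i)(f^{i+1}-2f^i+f^{i-1})$$

and $(m-i)u\le m u^i$. Therefore

$$\|U(f^m-f^0-m(f^1-f^0))\|_1\le \frac{2\upsilon}{m}\sum_{i=1}^{m-1}\Delta^T\nabla f(u^i)\Delta .$$

Let $m\to\infty$. □

Set $N=n+1$. For $x=\tau(u;1)\in R^N_{++}$, the homogeneous mapping of [1] is

$$\psi(x)=\tau\,\big(f(u);\,-u^Tf(u)\big).$$

Direct calculation, as in [1, Theorem 2], gives

$$x^T\psi(x)=0,\qquad \nabla\psi(x)x=\psi(x),\qquad x^T\nabla\psi(x)=-\psi(x)^T .$$

For $y=\tau'(v;1)$ it also gives

$$(y-x)^T(\psi(y)-\psi(x))=-x^T\psi(y)-y^T\psi(x)=\tau\tau'(v-u)^T(f(v)-f(u))\ge0. \tag{2}$$

Let $r=e-\psi(e)$, so that $e^Tr=N$ and $\|r\|_1\le3N$. For $\mu\in(0,1]$ define

$$F(x)=F_\mu(x)=\psi(x)/\mu+r-X^{-1}e .$$

We associate with $F$ the quantities

$$D(x,y)=(y-x)^T(F(y)-F(x)),\qquad \rho(x,y)=F(y)-F(x)-\nabla F(x)(y-x),$$

$$M(x)=X\nabla F(x),\qquad |d|_x=(d^T\nabla F(x)d)^{1/2}.$$

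Finally, put $c=4\upsilon+1\ge5$.

**Lemma 2.** *Let $x,y>0$ and $D=D(x,y)$.*

i. $\|X\rho(x,y)\|_1\le cD$.

ii. *$\sum_i (y_i-x_i)^2/(x_iy_i)\le D$. Consequently $y_i/x_i$ and $x_i/y_i$ are at most $D+2$, and $\|X^{-1}(y-x)\|\le D+\sqrt D$.*

iii. $\|X^{-1}d\|\le|d|_x\le\|M(x)d\|$ *for every $d$.*

iv. *If $|d|_x\le1/(2c)$, then $x+d>0$ and $D(x,x+d)\le2|d|_x^2$.*

**Proof:** We prove (i) separately for $\psi$ and for $-X^{-1}e$. Let $b$ be the quantity (2). The remainder of $\psi$ is $\psi(y)-\nabla\psi(x)y$, and its first $n$ entries are

$$\tau'(f(v)-f(u)-\nabla f(u)(v-u)).$$

By Lemma 1, these entries contribute at most $2\upsilon b$ to the weighted $\ell_1$ norm. The inner product of the whole remainder with $x$ is $-b$. So the last entry contributes at most $(2\upsilon+1)b$.

For $-X^{-1}e$, the weighted remainder has entries $-a_i$, where $a_i=(y_i-x_i)^2/(x_iy_i)$. Since $D=b/\mu+\sum a_i$, (i) follows.

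For (ii), use $a_i=y_i/x_i+x_i/y_i-2$ and $|y_i/x_i-1|\le a_i+\sqrt{a_i}$.

Part (iii) follows from $\|X^{-1}d\|^2\le|d|_x^2=(X^{-1}d)^TM(x)d$.

For (iv), parts (i) and (iii) give

$$D(x,x+d)=|d|_x^2+d^T\rho(x,x+d)\le|d|_x^2+D(x,x+d)/2 .\qquad\square$$

## 3 The central path and its Newton matrices

By [1, Theorem 3(ii)], $F_\mu$ has exactly one positive zero $x_\mu$ for each $\mu\in(0,1]$, and $x_1=e$. We call $x>0$ *centered at $\mu$* if

$$\|XF_\mu(x)\|\le1/8 .$$

Equivalently, $s=\psi(x)+\mu r$ satisfies $\|Xs-\mu e\|\le\mu/8$. In particular $s>0$, the infeasibility residual is $\mu r$, and $x^Ts\le9N\mu/8$.

The next lemma records what such a point says about (MCP). It is a quantitative form of the corresponding results in [1].

**Lemma 3.** *Let $x=(\bar x;\tau)$ be centered at $\mu$, and write $s=(\bar s;\kappa)$, $u=\bar x/\tau$ and $v=\bar s/\tau$.*

i. *$e^Tx+e^Ts\le3N$, $\ \|v-f(u)\|\le\mu\|r\|/\tau$, and $u^Tv\le9N\mu/(8\tau^2)$.*

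ii. *If $u^*$ solves (MCP), then $\Theta=(u^*;1)^Tr$ is positive and $\tau\ge7/(8\Theta)$.*

iii. *If (MCP) is strongly infeasible, then $\kappa\ge7\zeta/(8\|r\|)$. Every limit point of centered pairs $(x,s)$ as $\mu\to0$ satisfies $\bar x\ge0$ and $\bar x^Tf(u')\le-\kappa<0$ for all $u'\ge0$.*

**Proof:** Inequality (2) with $y=e$ gives $e^Tx+e^Ts\le x^Tr+\mu N$. Here $x^Tr=x^Ts/\mu\le9N/8$. The other two bounds in (i) follow from the definitions.

Next apply (2) with $y=(u';1)$. By continuity, for all $u'\ge0$,

$$\bar x^Tf(u')+\bar s^Tu'+\kappa\le\tau\,u'^Tf(u')+\mu\,(u';1)^Tr. \tag{3}$$

Taking $u'=u^*$ yields $\kappa\le\mu\Theta$. Then (ii) follows from $\tau\kappa\ge7\mu/8$.

In case (iii), part (i) gives $\tau\le\mu\|r\|/\zeta$. This yields the bound on $\kappa$, and we pass to the limit in (3). □

We now bound the effect of a long step. The parameter $t$ measures its length in units of $1/\sqrt N$.

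**Lemma 4.** *Let $x$ be centered at $\mu$, and let $1\le t\le\sqrt N$. Put $\delta=t/\sqrt N$ and $\mu'=\mu/(1+\delta)$. Then, for the mapping $F_{\mu'}$,*

$$D(x,x_{\mu'})\le4t^2\qquad\text{and}\qquad\|XF_{\mu'}(x)\|=O(N^2).$$

**Proof:** We have

$$F_{\mu'}(x)=(1+\delta)F_\mu(x)+\delta(X^{-1}e-r).$$

Together with Lemma 3(i), this gives the second claim.

Put $w=XF_\mu(x)$, $y=X^{-1}x_{\mu'}$ and $D=D(x,x_{\mu'})$. Since $x^Tr=N+e^Tw$ and $x_{\mu'}^Tr=N$,

$$D=(1+\delta)(e-y)^Tw+\delta\, e^T(e-y)-\delta\, e^Tw .$$

Each $1-y_i$ is at most $\sqrt{(y_i-1)^2/y_i}$. So Lemma 2(ii) gives $e^T(e-y)\le\sqrt{ND}$, and

$$D\le\tfrac14(D+\sqrt D)+t\sqrt D+t/8 .$$

As $t\ge1$, this forces $\sqrt D\le2t$. □

A long step can change the Newton matrix by a large factor, but only in a few directions. For a square matrix $E$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put

$$\langle E\rangle=\Big(\sum_i\min\{\sigma_i^2,1\}\Big)^{1/2}.$$

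If $\langle E\rangle\le\ell$, then $E$ is the sum of a matrix of rank at most $\ell^2$ and a matrix of Frobenius norm at most $\ell$.

**Lemma 5.**

i. *Fix $\mu$. Let $T=M(y)M(x)^{-1}$ and $D=D(x,y)$. Then*
$$\langle T-I\rangle\le12c\sqrt D,\qquad \|T\|,\ \|T^{-1}\|\le10c^2(D+2).$$

ii. *Fix $x$, and let $\mu,\mu',t$ be related as in Lemma 4. Then $T=M_{\mu'}(x)M_\mu(x)^{-1}$ satisfies $\langle T-I\rangle\le2t$ and $\|T\|,\|T^{-1}\|\le3$.*

**Proof:** Part (i) rests on the identity

$$(\nabla F(y)-\nabla F(x))d=\rho(x,y+d)-\rho(x,y)-\rho(y,y+d). \tag{4}$$

*The norms of $T$ and $T^{-1}$.* Let $\|M(y)d\|=1/(2c)$. By Lemma 2,

$$D(y,y\pm d)\le1/(2c^2),\qquad \|Y\rho(y,y\pm d)\|_1\le1/(2c).$$

Expanding the definition of $D$, we obtain

$$\begin{aligned}D(x,y+d)+D(x,y-d)={}&2D+D(y,y+d)+D(y,y-d)\\&+(y-x)^T\big(\rho(y,y+d)+\rho(y,y-d)\big).\end{aligned}$$

Since $\|Y^{-1}(y-x)\|_\infty\le D+1$, the right side is at most $3D+1$. Both terms on the left are nonnegative. Now (4) gives

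$$\|M(x)d\|\le (D+2)/c+c(3D+1)+cD\le5c(D+2).$$

Thus $\|T^{-1}\|\le10c^2(D+2)$. The bound on $\|T\|$ follows by exchanging $x$ and $y$.

*Infinitesimal changes.* Let $z$ lie on the segment $[x,y]$. Apply (4) to the pair $z,z+h$, with $|d|_z=|h|_z\to0$. The three remainders involve displacements of local length at most $2|h|_z$, $|h|_z$ and $|h|_z$. By Lemma 2(i) and the continuity of $\nabla F$,

$$\|Z(\nabla F(z+h)-\nabla F(z))d\|_1\le(6c+o(1))\,|h|_z|d|_z ,$$

where $Z=\mathrm{diag}(z)$. The estimate is uniform in $z$, and it extends to all $d$ by homogeneity.

For any matrix $C$ and a vector $\varsigma$ of independent random signs,

$$\|C\|_F^2=\mathbb E\|C^T\varsigma\|^2\le\max_{\|p\|=1}\|Cp\|_1^2 .$$

Use this with Lemma 2(iii), and add the term $\mathrm{diag}(h)Z^{-1}$ caused by the change of scaling. We get

$$\|M(z+h)M(z)^{-1}-I\|_F\le(6c+1+o(1))|h|_z .$$

Hence $E(\theta)=M(x+\theta(y-x))M(x)^{-1}-I$ is Lipschitz on $[0,1]$. It satisfies $E'=\Gamma(I+E)$ almost everywhere, where

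$$\int_0^1\|\Gamma\|_F\,d\theta\le7c\int_0^1|y-x|_{x+\theta(y-x)}\,d\theta\le7c\sqrt D .$$

*Integration.* Put $G=I+E^TE$ and $\Phi=\log\det G$. We have

$$\|(I+E)G^{-1/2}\|\le\sqrt2,\qquad \|G^{-1/2}E^T\|_F^2=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\le\Phi .$$

Therefore

$$\Phi'=2\,\mathrm{tr}\big(G^{-1}E^T\Gamma(I+E)\big)\le2\sqrt2\,\|\Gamma\|_F\sqrt\Phi ,$$

and so $\Phi(1)\le98c^2D$. It follows that $\langle T-I\rangle^2\le\Phi(1)/\log2\le144c^2D$.

For (ii), note that $T=I+\delta(I-X^{-1}M_\mu(x)^{-1})$ and $\|X^{-1}M_\mu(x)^{-1}\|\le1$. The inverse has the same form, with $\mu$ and $\mu'$ exchanged. □

## 4 Two subroutines

The notation $\tilde O$ hides powers of $\log(cN)$, and $O^*$ hides in addition a factor $N^{o(1)}$. *With high probability* means with probability at least $1-(cN)^{-C}$, where the constant $C$ may be fixed as large as we wish.

Let $\omega(a)$ be the exponent for multiplying an $N\times N$ matrix by an $N\times N^a$ matrix. It is unchanged when the three dimensions are permuted, and it is convex in $a$ [13]. Put

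$$\alpha^*=\sup\{a:\omega(a)=2\},\qquad \bar\omega=\max\{\omega,\,(5-\alpha^*)/2\}.$$

By convexity, a product with dimensions $N,N,p$, where $p\le N$, costs

$$O^*\big(N^2+N^{\bar\omega-1/2}\sqrt p\big). \tag{5}$$

The same bound covers finding a column basis and its pseudoinverse for an $N\times p$ matrix [6]. Since $\omega\le2.371552$ and $\alpha^*\ge0.321334$ [18], we have $\bar\omega<2.3716$.

### 4.1 Updating the inverse

**Lemma 6.** *Let $\eta\le1/2$, and suppose $\ell,\Lambda,1/\eta\in[1,(cN)^{O(1)}]$. Nonsingular matrices $M_0,M_1,\dots$ are given one at a time, possibly adaptively. Suppose that $T_k=M_kM_{k-1}^{-1}$ satisfies*

$$\langle T_k-I\rangle\le\ell,\qquad\|T_k\|,\ \|T_k^{-1}\|\le\Lambda .$$

*Starting from $Q_0=M_0^{-1}$ and $W_0=Q_0Q_0^T$, one can maintain $Q_k$ and $W_k=Q_kQ_k^T$ explicitly, with*

$$\|I-M_kQ_k\|\le\eta .$$

*Each update succeeds with high probability if the earlier ones did. The first $K$ updates cost $O^*\big(K(N^2+N^{\bar\omega-1/2}\ell/\eta)\big)$ operations.*

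**Proof:** We use the following standard fact [5]. Let $C$ be an $N\times N$ matrix, let $\Omega$ be an $N\times p$ Gaussian matrix with $p<N$, and let $\Pi$ be the orthogonal projector onto the range of $C\Omega$. With high probability,

$$\|(I-\Pi)C\|\le\chi\,\sigma_{p+1}(C),\qquad\chi=(cN)^{O(1)} . \tag{7}$$

To see this, let $V_1$ hold the first $p$ right singular vectors of $C$, and put $\Xi=\Omega(V_1^T\Omega)^{-1}V_1^T$. Then $V_1^T(I-\Xi)=0$, so

$$\|(I-\Pi)C\|\le\|C(I-\Xi)\|\le\sigma_{p+1}(C)\,\|I-\Xi\| .$$

Each row of $(V_1^T\Omega)^{-1}$ has the norm of the reciprocal of a standard normal variable. Hence $\|\Xi\|$ is polynomially bounded with high probability, which proves (7).

*The update.* Put $J=\lceil\log_2N\rceil$ and $\vartheta=\eta/(4J)$. Choose an integer $m=\tilde O(1)$ such that

$$\chi^{1/(2m)}\le1+\frac1{4J},\qquad 4\Lambda^2(1+2\Lambda)\chi\,2^{-m}\le\vartheta .$$

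At step $k$, let $2^j$ be the largest power of two dividing $k$, and put $p=\lceil5\cdot4^j\ell^2/\vartheta^2\rceil$. If $mp\ge N$, compute $Q_k=M_k^{-1}$. This always happens when $j\ge J$.

Otherwise write $Z=M_kQ_{k-1}$ and $R=I-Z$. Draw Gaussian matrices $\Omega$ and $\Omega'$ with $p$ and $mp$ columns, and form

$$V=(R^TR)^m\Omega,\qquad S=\Big[\ \sum_{i<m}R^iV,\ \ R^m\Omega'\ \Big],\qquad Q_k=Q_{k-1}+Q_{k-1}RS\,(ZS)^+ .$$

The matrices $Z$ and $R$ are only applied to blocks of columns; they are never formed. Let $P_k$ be the orthogonal projector onto the range of $ZS$. Multiplying out gives

$$R_k:=I-M_kQ_k=R\,(I-P_k). \tag{8}$$

*Accuracy.* We show by induction that $\|R_k\|\le3\vartheta(J-j)$ after every inexact update. This implies $\|R_k\|\le\eta$.

Put $k'=k-2^j$. It is zero or divisible by $2^{j+1}$, so $\|R_{k'}\|\le3\vartheta(J-j-1)$. For each $i$,

$$I-M_iQ_{i-1}=R_{i-1}-(T_i-I)(I-R_{i-1}).$$

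Apply this identity and (8) for $k'<i\le k$. They express $R$ as $R_{k'}$ times a contraction, plus $2^j$ terms. Each of these terms is some $T_i-I$, multiplied on the right by a matrix of norm at most $2$. Their sum is a matrix of rank at most $2^j\ell^2$ plus a matrix of Frobenius norm at most $2^{j+1}\ell$. By the choice of $p$,

$$\sigma:=\sigma_{p+1}(R)\le\|R_{k'}\|+\vartheta\le\eta .$$

Let $P_V$ be the orthogonal projector onto the range of $V$. For a unit vector $v$ orthogonal to that range, Jensen's inequality and (7) give

$$\|Rv\|^{2m}\le v^T(R^TR)^mv\le\chi\sigma^{2m}.$$

Hence $\|R(I-P_V)\|\le\sigma+\vartheta$.

For a unit vector $v$ in the range of $V$, write

$$v=Z\sum_{i<m}R^iv+ZR^mZ^{-1}v .$$

The first term lies in the range of $ZS$. For the second, use $\sigma_{mp+1}(R^m)\le\sigma^m\le2^{-m}$ and $\|Z\|,\|Z^{-1}\|\le2\Lambda$. By (7), this term lies within $4\Lambda^2\chi2^{-m}$ of the range of $ZR^m\Omega'$.

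Since $\|R\|\le1+2\Lambda$, we obtain $\|RP_V(I-P_k)\|\le\vartheta$. Altogether,

$$\|R_k\|\le\sigma+2\vartheta\le\|R_{k'}\|+3\vartheta ,$$

which completes the induction.

*Cost.* An inexact update changes $Q$ and $W$ by matrices of rank $\tilde O(p)$. It takes $\tilde O(1)$ operations of type (5), so it costs

$$O^*(N^2+N^{\bar\omega-1/2}2^j\ell/\eta).$$

An exact update costs $O^*(N^\omega)$. It obeys the same bound, because it is used only when $N\le mp$. At most $K/2^j$ of the first $K$ steps have a given $j$. Summing over $j$ proves the claim. □

Given such a $Q$, the iteration $a\leftarrow a+Q(b-Ma)$ halves the residual of $Ma=b$ at a cost of $O(N^2)$. We use it for all dense solves below.

### 4.2 Searching for the correction

The next procedure roughly halves $D(x,x_\mu)$. It makes only $\tilde O(1)$ dense matrix–vector products.

**Lemma 7.** *Let $M(x)$, $Q$ and $W=QQ^T$ be given, with $\|I-M(x)Q\|\le\eta\le1/2$. Let $B>0$. Assume that $B$, $1/B$ and $1/\eta$ are at most $(cN)^{O(1)}$, and that $\|XF(x)\|\le\exp(\tilde O(1))$.*

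*There is a procedure that uses $O(\eta^{-4})$ evaluations of $f$ and $\tilde O(N^2+N\eta^{-8})$ operations. It either gives up or returns $y>0$ with*

$$D(x,y)\le B,\qquad\|X(F(y)-F(x)/2)\|\le5cB .$$

*Put $\widehat D=D(y,x_\mu)$ if it returns $y$, and $\widehat D=B$ otherwise. If $D(x,x_\mu)\le B$, then, conditional on an event of high probability,*

$$\mathbb E\,\widehat D\le\tfrac12D(x,x_\mu)+200\,\eta^2c^2B^2 .$$

**Proof:** Replace $F(y)$ by $XF(Xy)$, $Q$ by $X^{-1}Q$ and $W$ by $X^{-1}WX^{-1}$. This preserves $D$, Lemma 2 and $R=I-MQ$. We may therefore assume $x=e$. Then $\|M^{-1}\|\le1$ and $\|Q\|\le2$.

Write $y^\circ$ for the zero of $F$, and put

$$D_0=D(e,y^\circ),\qquad A=cB,\qquad\varrho=2\eta A .$$

Let $[v]_\sigma$ denote $v$ with all entries of absolute value below $\sigma$ set to zero.

*The procedure.* By a dense solve, compute $a$ such that $\xi=Ma+F(e)/2$ has norm at most $\eta A/2$. Start from $q=z=0$, and repeat the following steps $H=\lceil\eta^{-4}\rceil$ times.

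1. Put $\tilde q=[q]_{\eta^4A}$ and $y=e+a+Q\tilde q+Qz$.

2. If some $y_j<1/4$, put $g=-Ae_j$, where $e_j$ is the $j$th unit vector. Otherwise put
$$g=\lambda\,(F(y)-F(e)/2),\qquad\lambda=\min\{1,\,B/D(e,y)\}.$$
Call $y$ *admissible* if the second case occurs with $\lambda=1$.

3. Compute an estimate $\hat\gamma$ of $\gamma=Q^Tg$, as described below. Put $\tilde g=[g]_{2\eta^2A}$.

4. With $h=\eta^2/10$, replace $q$ by the Euclidean projection of $q-h\hat\gamma$ onto $\{\|q\|_1\le A\}$. Replace $z$ by the projection of $z-hQ^T\tilde g$ onto $\{\|z\|\le\varrho\}$.

Finally choose one of the $H$ points $y$ uniformly at random. Return it if it is admissible, and give up otherwise.

*The size of $g$.* For $y>0$,

$$F(y)-F(e)/2=\big(\tilde q+\rho(e,y)\big)+\big(\xi+z-R(\tilde q+z)\big).$$

By Lemma 2(i), $\lambda\|\rho(e,y)\|_1\le A$. So in both cases of step 2 we can write

$$g=g'+g'',\qquad\|g'\|_1\le2A,\qquad\|g''\|\le\tfrac92\eta A .$$

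Hence $\|g\|\le5A$ and $\|\gamma\|\le10A$. This proves the stated properties of a returned point.

Moreover,

$$\|g-\tilde g\|^2=(g-\tilde g)^T(g'+g'')\le\varrho^2+3\varrho\|g-\tilde g\| ,$$

and therefore $\|g-\tilde g\|\le4\varrho$.

*Sampling and cost.* If $g=0$, take $\hat\gamma=0$. Otherwise draw $j$ with probability $g_j^2/\|g\|^2$, and multiply row $j$ of $Q$ by $\|g\|^2/g_j$. Entry $i$ of the result has mean $\gamma_i$. Its second moment is at most $\|g\|^2\|Qe_i\|^2\le100A^2$.

An average of $\lceil400\eta^{-4}\rceil$ such draws is thus within $\eta^2A$ of $\gamma_i$ with probability at least $3/4$. Take the entrywise median of $\tilde O(1)$ averages, and shrink each entry toward zero by $\eta^2A$, stopping at zero. With high probability, in all $H$ repetitions,

$$\|\hat\gamma-\gamma\|_\infty\le2\eta^2A,\qquad\|\hat\gamma\|\le\|\gamma\| . \tag{9}$$

The vectors $\tilde q$ and $\tilde g$ have $O(\eta^{-4})$ nonzero entries. We store $Qz$ along with $z$. It is updated by subtracting $hW\tilde g$ and rescaling. So each repetition takes at most one evaluation of $f$ and $\tilde O(N\eta^{-4})$ operations.

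*A comparison point.* Assume $D_0\le B$, and put $\bar y=(e+y^\circ)/2$. Then

$$M(\bar y-e)=-F(e)/2+\bar q,\qquad \bar q=-\rho(e,y^\circ)/2,\qquad\|\bar q\|_1\le A/2 .$$

It follows that

$$\bar y=e+a+Q\bar q+Q\bar z,\qquad\bar z=(I-R)^{-1}(R\bar q-\xi),\qquad\|\bar z\|\le\varrho .$$

Thus $\bar q$ and $\bar z$ lie in the two balls of step 4.

For $y>0$, expanding the products gives

$$(F(y)-F(e)/2)^T(y-\bar y)=\tfrac12D(y,y^\circ)+\tfrac12D(y,e)-\tfrac14D_0 .$$

Let $\widehat D(y)=D(y,y^\circ)$ if $y$ is admissible, and $\widehat D(y)=B$ otherwise. We claim that

$$g^T(y-\bar y)\ge\tfrac12\widehat D(y)-\tfrac14D_0 . \tag{10}$$

In the second case of step 2, this follows from the preceding identity. In the first case, $\bar y_j\ge1/2$ gives $g^T(y-\bar y)\ge A/4\ge B/2$.

*The average of (10).* Assume (9), and decompose

$$\begin{aligned}g^T(y-\bar y)={}&\hat\gamma^T(q-\bar q)+(Q^T\tilde g)^T(z-\bar z)\\&+\gamma^T(\tilde q-q)+(\gamma-\hat\gamma)^T(q-\bar q)+(g-\tilde g)^TQ(z-\bar z).\end{aligned}$$

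Since projections are nonexpansive, the new iterate $q^+$ satisfies

$$2h\,\hat\gamma^T(q-\bar q)\le\|q-\bar q\|^2-\|q^+-\bar q\|^2+h^2\|\hat\gamma\|^2 .$$

Summing over the repetitions shows that the first term of the decomposition averages at most

$$A^2/(2hH)+50hA^2\le10\eta^2A^2 .$$

The same argument gives the same bound for the second term.

Because $\|\tilde q-q\|\le\eta^2A$, the third term is at most $10\eta^2A^2$. By (9), the fourth is at most $4\eta^2A^2$. The fifth is at most $4\varrho\cdot2\cdot2\varrho=64\eta^2A^2$.Thus $g^T(y-\bar y)$ averages at most $100\eta^2A^2$. By (10), the average of $\widehat D(y)$ is at most $D_0/2+200\eta^2A^2$. □

## 5 The long-step homogeneous algorithm

Fix $t\in[1,\sqrt N]$. Let $\nu$ be the least positive integer with $16\nu t^2(3/4)^\nu\le(50c)^{-2}$, so that $\nu=O(\log(cN))$. Put

$$B_k=16\nu t^2(3/4)^k,\qquad\eta=\frac1{240\,c\,\nu t},\qquad\ell=12c\sqrt{B_0},\qquad\Lambda=10c^2(B_0+2).$$

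A *trial* starts from a point $x$ centered at $\mu$, together with $Q$ and $W$. It has three parts.

1. Replace $\mu$ by $\mu/(1+t/\sqrt N)$.

2. For $k=0,\dots,\nu-1$, call the procedure of Lemma 7 with $B=B_k$, and replace $x$ by the returned point.

3. Compute $a$ with $\|M(x)a+XF(x)\|\le1/(50c)$. Check that $x+a>0$, that $D(x,x+a)\le B_0$, and that $x+a$ is centered at $\mu$. Replace $x$ by $x+a$.

After each change of $\mu$ or $x$, we form the new matrix $M(x)$ and update $Q$ and $W$ by Lemma 6. The trial *fails* if a call gives up, a check is violated, or a subroutine exceeds its stated cost. Otherwise it is *accepted*.

**Lemma 8.** *Suppose all earlier updates of $Q$ leading to the start of a trial succeeded. Then, with high probability, all updates made during the trial succeed. The trial is accepted with probability at least $1/2$.*

**Proof:** Every move from $x$ to $y$ has $D(x,y)\le B_0$. So Lemma 5 verifies the hypotheses of Lemma 6, which gives the first claim.

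After part 1, $\|XF(x)\|=O(N^2)$ by Lemma 4. By Lemmas 2(ii) and 7, each call multiplies $1+\|XF(x)\|$ by at most $(cN)^{O(1)}$. Hence this norm stays below $\exp(\tilde O(1))$, as Lemma 7 requires.

Let $D_k=D(x,x_\mu)$ after $k$ calls, and put $d_k=B_k/(4\nu)=4t^2(3/4)^k$. Lemma 4 gives $D_0\le d_0$. Our choice of $\eta$ gives

$$200\eta^2c^2B_k^2\le d_k/4 .$$

Let $\mathcal G_k$ be the event that the first $k$ calls returned points, that $D_i\le B_i$ for all $i\le k$, and that all high-probability events so far occurred. Let $\widehat D_{k+1}$ be the variable of Lemma 7 for the next call. Set it to zero if a high-probability event fails in that call or in the update preceding it. By Lemma 7 and induction,

$$\mathbb E\big[\widehat D_{k+1}\mathbf 1_{\mathcal G_k}\big]\le\tfrac12d_k+\tfrac14d_k=d_{k+1}.$$

A call that gives up has $\widehat D_{k+1}=B_k>B_{k+1}$. So by Markov's inequality, the probability of $\mathcal G_k\setminus\mathcal G_{k+1}$ is at most $1/(4\nu)$, apart from the high-probability exceptions. These exceptions total at most $1/4$ over the trial.

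It remains to show that the checks in part 3 hold on $\mathcal G_\nu$. Scale so that $x=e$. Put $\varepsilon_0=1/(50c)$, $\Delta=x_\mu-e$ and $\xi=Ma+F(e)$. Then $D_\nu\le\varepsilon_0^2$ and $\|\Delta\|\le2\varepsilon_0$. Hence

$$|\Delta|_e^2=D_\nu-\Delta^T\rho(e,x_\mu)\le1.04\,\varepsilon_0^2 .$$

Since $M(a-\Delta)=\xi+\rho(e,x_\mu)$, Lemma 2 gives $|a|_e\le3\varepsilon_0\le1/(2c)$. Therefore $e+a>0$ and $D(e,e+a)\le18\varepsilon_0^2$. Finally,

$$\|F(e+a)\|\le\varepsilon_0+18c\varepsilon_0^2\le2\varepsilon_0 .$$

Multiplying by $\|e+a\|_\infty\le1+3\varepsilon_0$ leaves a number below $1/8$. □

**The algorithm.** Start from $x=e$ and $\mu=1$, and run *phases* until $\mu\le\epsilon$.

A phase first computes $Q=M(x)^{-1}$ and $W$, and resets the counter $k$ of Lemma 6. It then makes $\lceil\sqrt N/t\rceil$ *steps*. A step runs independent trials from the same saved state, including the counter, until one is accepted. If $\lceil\log_2N\rceil+2$ trials of one step all fail, the phase is restarted from its initial point.

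**Theorem 9.** *Let $f$ be continuous and monotone on $R^n_+$ and continuously differentiable on $R^n_{++}$. Assume that it satisfies (1) with known $\upsilon$ and that $\|f(e)\|_\infty\le1$. Let $1\le t\le\sqrt N$, $0<\epsilon<1$ and $L=\lceil\log_2(1/\epsilon)\rceil$.*

*With probability one, the algorithm stops with $\mu\le\epsilon$ and $(x,s)>0$ such that*

$$s-\psi(x)=\mu r,\qquad\|Xs-\mu e\|\le\mu/8 .$$

*In particular, the conclusions of Lemma 3 hold. The completed phases contain $O(L\sqrt N/t)$ steps. In expectation, the algorithm uses*

- *$L\cdot\tilde O(\sqrt N/t)$ evaluations of $\nabla f$;*
- *$L\cdot\tilde O(\upsilon^4t^3\sqrt N)$ evaluations of $f$;*
- *$L\cdot O^*\big(\upsilon^2t\,N^{\bar\omega}+N^{5/2}/t+\upsilon^8t^7N^{3/2}\big)$ arithmetic operations.*

**Proof:** Centrality is checked in every accepted trial, so the output is always correct. A completed phase divides $\mu$ by at least

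$$(1+t/\sqrt N)^{\sqrt N/t}\ge2 .$$

Hence $L$ phases suffice.

Consider one run of a phase. With probability at least $3/4$, all its updates of $Q$ succeed. By Lemma 8, a step that starts after successful updates exhausts its trials with probability at most $1/(4N)$. There are at most $N$ steps. So the run is completed with probability at least $1/2$, and a phase needs at most two runs in expectation.

A run contains $\tilde O(\sqrt N/t)$ calls and updates. Each requires at most one Jacobian of $f$, from which $M(x)$ is formed in $O(N^2)$ operations.

We have $1/\eta=\tilde O(ct)$ and $\ell=\tilde O(ct)$. By Lemma 7, a call takes $\tilde O(c^4t^4)$ evaluations of $f$ and $\tilde O(N^2+c^8t^8N)$ operations.

Each value of the counter in Lemma 6 is used at most once per trial of a single step, hence $O(\log N)$ times. So the updates cost

$$O^*\Big(\frac{\sqrt N}{t}\big(N^2+c^2t^2N^{\bar\omega-1/2}\big)\Big).$$

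This also covers the inversion at the start of the run. Adding these costs gives the theorem. □

**Corollary 10.** *Under the assumptions of Theorem 9, with $\upsilon$ fixed, the choice $t=N^{0.0642}$ gives in expectation*

- *$O(n^{2.436}L)$ arithmetic operations;*
- *$O(n^{0.436}L)$ evaluations of $\nabla f$;*
- *$O(n^{0.693}L)$ evaluations of $f$.*

**Proof:** Since $\bar\omega<2.3716$, the three terms in the operation count have exponents at most $2.4358$, $2.4358$ and $1.9494$. The two evaluation counts have exponents $0.4358$ and $0.6926$. The remaining margins absorb the factors hidden by $\tilde O$ and $O^*$. □

More generally, for fixed $\upsilon$ the best choice of $t$ in Theorem 9 gives the exponent $\max\{(2\bar\omega+5)/4,\ 19/8\}$.

The cost of the oracle must be added to these bounds. A known dense linear part of $f$ does not add to that cost. Suppose $f(u)=Gu+f_0(u)$, where the matrix $G$ is given. Pad $G$ with a zero column, and maintain $GQ$ and $GW$ under the same low-rank changes as $Q$ and $W$. Every point formed in Lemma 7 is a fixed vector, plus a sparse combination of columns of $Q$, plus a running combination of columns of $W$. Its product with $G$ is therefore available within the stated bounds, and only $f_0$ has to be evaluated there.

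## 6 Conclusion

For scaled Lipschitz monotone complementarity problems with a fixed constant, the expected arithmetic cost of the homogeneous method drops from $n^{\omega+1/2+o(1)}$ to $O(n^{2.436})$ per digit. The expected number of Jacobians drops from $O(\sqrt n)$ to $O(n^{0.436})$. The infeasible start and the certificates of [1] are retained.

The method is randomized and uses more function values than [1], so it gains only when these are not the dominant expense. We have not analyzed finite precision or tested an implementation. The bound also stops short of the matrix multiplication time that is known for linear programming. The loss comes from Lemma 7, which needs an inverse of accuracy about $1/t$ for a step of length $t$. Whether an inverse of constant accuracy suffices remains open.
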